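# The least degree at which ambiguous atoms cancel in two-hidden-layer ReLU identities for MAX functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Basu found two-hidden-layer ReLU representations of
$$\operatorname{MAX}_N(x)=\max\{x_1,\ldots,x_N\}$$
for $N=5,6,7,8$ by solving a linear system. Its unknowns are the coefficients of atoms of degree $k$, that is, maxima of two sums of $k$ pairwise maxima. Its equations force every ambiguous term on the sorted chamber to cancel. The system is a sufficient certificate, and we ask exactly when it has a solution.

We prove that, for all $N\ge3$ and $k\ge1$, it has a solution if and only if
$$k\ \ge\ N-3-\log_2(N/3).$$
Hence the degrees $2,2,3,4$ used by Wang and Basu are the smallest that their method allows. The two systems they left unsolved because of size, with $k=4$ and $N=9,10$, have no solution, although atom identities of that degree exist. We also determine all functions that the system can certify in a given degree. The proofs use no computer calculation.

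## 1 Introduction

A ReLU network alternates affine maps with coordinatewise applications of $t\mapsto\max\{0,t\}$, and each such application is a hidden layer. Every continuous piecewise linear function has an exact ReLU representation of logarithmic depth [ABMM18], and the question of the least depth reduces to the functions $\operatorname{MAX}_N$ [WS05, HBDS23]. Two hidden layers were shown to suffice for $N=5$ in [BBH+26]. Computer searches then reached $N=8$ in [WB26] and $N=12$ in [RAB+26]. Finally, Brunck et al. [BHR+26] proved that two hidden layers suffice for every $N$; see also [Zim26] and the concurrent work of Tallavarjula and Rastegar cited in [BHR+26].

The two computer searches use the same building blocks but different linear systems. They report the same degrees for $N\le7$ and different ones for $N=8$. We explain this by determining, for all $N$, when the system of [WB26] is solvable.

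Throughout, a *graph* may have loops and parallel edges, and $m_{ab}(x)=\max\{x_a,x_b\}$.

**Definition 1.1.** An *atom pattern of degree $k$* is a pair $P=[A\mid B]$ of graphs on $\{1,\ldots,N\}$ with $k$ edges each. Its *atom* is
$$\mathcal A_P=\max\Big\{\sum_{e\in A}m_e,\ \sum_{e\in B}m_e\Big\}.$$

Put $\eta(A)=\sum_{ab\in A}\mathbf e_{\min(a,b)}\in\mathbb Z^N$. On the sorted chamber $\mathcal C=\{x_1\ge\cdots\ge x_N\}$ we have $\mathcal A_P(x)=\max\{\langle\eta(A),x\rangle,\langle\eta(B),x\rangle\}$.

For vectors with the same coordinate sum, write $\eta\succeq\eta'$ if $\langle\eta-\eta',x\rangle\ge0$ on $\mathcal C$. Equivalently, all partial sums of $\eta-\eta'$ are nonnegative. The pair $\{\eta,\eta'\}$ is *unambiguous* if its members are comparable, and then $\eta\vee\eta'$ denotes the larger one. Otherwise it is *ambiguous*.

### 1.1 The approach in Wang and Basu [WB26]

Given coefficients $\alpha_P$, consider the symmetric function $\sum_P\alpha_P\sum_{\sigma\in\Sigma_N}\mathcal A_{\sigma P}$. On $\mathcal C$ it is a combination of the terms $\max\{\langle\eta,x\rangle,\langle\eta',x\rangle\}$, indexed by unordered pairs $T=\{\eta,\eta'\}$. The term $T$ has coefficient
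$$\gamma_T=\sum_{P=[A\mid B]}\alpha_P\cdot\#\big\{\sigma\in\Sigma_N:\{\eta(\sigma A),\eta(\sigma B)\}=T\big\}.$$

**Definition 1.2.** For $c\in\mathbb Q^N$, the system $\mathsf S(N,k,c)$ has one unknown $\alpha_P$ for each pattern of degree $k$. Its equations are
$$\gamma_T=0\quad\text{for every ambiguous }T,\qquad\qquad\sum_{T=\{\eta,\eta'\}\text{ unambiguous}}\gamma_T\,(\eta\vee\eta')=c .$$

A solution represents the symmetric function that equals $\langle c,x\rangle$ on $\mathcal C$. The system of [WB26] is $\mathsf S(N,k,\mathbf e_1)$, with repeated columns removed and the others rescaled. Since the data are rational, we may work over $\mathbb Q$.

Wang and Basu solve this system for $(N,k)=(5,2),(6,2),(7,3),(8,4)$. They report that $(9,4)$ and $(10,4)$, each with more than $200{,}000$ unknowns, were beyond their computing resources. They also note that an unsolvable system would not rule out a representation.

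### 1.2 Our results and approach

**Theorem 1.3.** *Let $N\ge3$ and $k\ge1$. The system $\mathsf S(N,k,\mathbf e_1)$ has a solution if and only if*
$$k\ge N-3-\log_2(N/3).$$

Table 1 compares this threshold with the least degree of an arbitrary atom identity for $\operatorname{MAX}_N$. By [RAB+26], the latter is $\lfloor (N-1)/2\rfloor$ in the range shown.

| $N$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| least $k$ for which $\mathsf S(N,k,\mathbf e_1)$ is solvable | 2 | 2 | 3 | 4 | 5 | 6 | 7 | 7 |
| least degree of an atom identity | 2 | 2 | 3 | 3 | 4 | 4 | 5 | 5 |

*Table 1: The certificate first misses an identity at $N=8$.*

We can treat every right-hand side. Let $n_k$ be the largest integer $n$ with $k\ge n-3-\log_2(n/3)$.

**Theorem 1.4.** *Let $N\ge3$ and $k\ge1$. The system $\mathsf S(N,k,c)$ has a solution if and only if $c_i$ is a polynomial in $i$ of degree less than $n_k$. In particular, every order statistic of $N$ numbers has the same threshold as $\operatorname{MAX}_N$.*

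We encode orbit sums of atoms as polynomials, which form a subalgebra of a shuffle algebra (Section 2). Both halves of Theorem 1.3 then depend on one object. It is a combination of graphs with $N$ vertices and $N-3$ edges whose polynomial is divisible by the $r$-th power of the first variable, where $r=N-3-k$.

In Section 3 we build such a combination from three pieces with at least $2^r$ vertices each, and turn it into a solution. In Section 4 we recover such a combination from an arbitrary solution, and show that it needs $N\ge3\cdot2^r$.

### 1.3 Comparison of this paper to earlier work

The system of Rueß et al. [RAB+26] merges terms whose differences $\eta-\eta'$ are proportional. The system of [WB26] keeps them apart. For instance,
$$\max\{x_1+x_3+x_4,\,2x_2+x_4\}\quad\text{and}\quad\max\{x_1+x_3+x_5,\,2x_2+x_5\}$$
differ by a linear function, yet they give separate equations in Definition 1.2. This distinction accounts for the gap in Table 1.

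The only earlier general lower bound on the degree that we know is $k\ge\lfloor(N-1)/2\rfloor$, obtained from a dimension argument in [RAB+26]. It applies to all atom identities. Ours is asymptotically twice as large and applies to those certified by Definition 1.2.

Our upper bound implies again that two hidden layers suffice, a theorem due to [BHR+26] and the concurrent works mentioned above. What is new in it is the sharp degree, attained with term-by-term cancellation. Cheng [Che26] studies a different restriction on such identities, namely the integrality of their coefficients.

Several devices in our proofs are classical. Formula (3) is modelled on the numerator of a Padé approximant to the logarithm. The ordering in Proposition 2.4 is the one behind the Harish-Chandra projection. Identity (5) is a form of the Dynkin–Specht–Wever argument. The doubling in Lemma 4.1 is the one familiar from Horton–Strahler numbers of binary trees.

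## 2 A polynomial form of the linear system

For graphs $A,B$ on $\{1,\ldots,n\}$, with any numbers of edges, define
$$\Phi_{A,B}=\sum_{\sigma\in\Sigma_n}u^{\eta(\sigma A)}v^{\eta(\sigma B)}\in\mathbb Q[u_1,v_1,\ldots,u_n,v_n],\qquad \Phi_A=\Phi_{A,\emptyset}.$$
Let $\mathcal R_n$ be the span of these polynomials, with $\mathcal R_0=\mathbb Q$, and let $\mathcal R=\bigoplus_n\mathcal R_n$. We call $n$ the *length* of a polynomial in these variables. Operations such as $uv$ and $u-s$ are coordinatewise, and $\mathbf 1$ is the all-ones vector.

Fix $m\le n$. A *head* of $f$ is a coefficient of $f$ with respect to the variables of index greater than $m$. It has length $m$, and it is *proper* if $m<n$. A *tail* is a coefficient with respect to the variables of index at most $m$.

The *shuffle product* of polynomials of lengths $m$ and $n-m$ is
$$f*g=\sum_{|X|=m}f(u_X,v_X)\,g(u_{X^c},v_{X^c}),$$
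where $X\subseteq\{1,\ldots,n\}$ and each group of variables is listed in increasing order.

Let $\mathcal L\subseteq\mathbb Q^n$ consist of the vectors whose $i$-th entry is an affine function of $i$. For $f=\sum f_{\eta,\eta'}u^\eta v^{\eta'}$ put
$$\omega(f)=\sum f_{\eta,\eta'}(\eta-\eta').$$
Thus $\omega(f)_i=(E_if)(\mathbf 1,\mathbf 1)$, where $E_i=u_i\partial_{u_i}-v_i\partial_{v_i}$.

**Lemma 2.1.**

(a) *$\mathcal R$ is closed under heads, tails and shuffle products.*

(b) *$\mathcal R_n$ is closed under the substitution $(u_i,v_i)\mapsto(\phi(u_i,v_i),\psi(u_i,v_i))$ for any polynomials $\phi,\psi$. It is also closed under $\partial=\sum_i\partial_{u_i}$, and under multiplication by polynomials that are symmetric in the $n$ pairs $(u_i,v_i)$.*

(c) *Let $D=\sum_iv_i^{-1}\partial_{u_i}$. If $f\in\mathcal R_n$ and $Df$ is a polynomial, then $Df\in\mathcal R_n$.*

(d) *If $f\in\mathcal R_n$, then $\sum f_{\eta,\eta'}\,\eta$ and $\sum f_{\eta,\eta'}\,\eta'$ lie in $\mathcal L$.*

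*Proof.* (a) Group the permutations according to the set $X$ of vertices sent to the first $m$ positions. Each group contributes the product of two polynomials of the form $\Phi$. The first comes from the edges meeting $X$, where an edge leaving $X$ becomes a loop. The second comes from the edges missing $X$. Shuffle products correspond to disjoint unions.

(b) The substitution replaces each edge by a linear combination of bundles of parallel edges. The operator $\partial$ is the derivative of the substitution $u\mapsto u+t$. Multiplication by a symmetric polynomial adds loops.

(c) Let $w=v_1\cdots v_n$. For $i\neq j$ we have
$$w/v_{\min(i,j)}=(v_i+v_j-v_{\min(i,j)})\prod_{l\ne i,j}v_l,$$
and $w/v_i=\prod_{l\ne i}v_l$. By the product rule, $wD$ therefore preserves $\mathcal R_n$.

Put $g=Df$, so that $wg\in\mathcal R_n$. By (b), all coefficients of $\prod_i(v_i+t)\cdot g(u,v+t)$, as a polynomial in $t$, lie in $\mathcal R_n$. The first factor is monic with symmetric coefficients. Descending from the highest power of $t$, we find that all coefficients of $g(u,v+t)$ lie in $\mathcal R_n$.

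(d) The $i$-th entry of $\sum_\sigma\mathbf e_{\min(\sigma a,\sigma b)}$ is constant if $a=b$, and is proportional to $n-i$ otherwise. ∎

We next describe the linear relations satisfied by $\mathcal R$. Let $\mathcal W$ be the free associative $\mathbb Q$-algebra on letters $z_{a,b}$, $a,b\ge0$. Let $\langle f,z_{a_1,b_1}\cdots z_{a_n,b_n}\rangle$ be the coefficient of $\prod u_i^{a_i}v_i^{b_i}$ in $f$ if $f$ has length $n$, and zero otherwise. With $z(s,t)=\sum s^at^bz_{a,b}$ we have
$$f(u,v)=\langle f,\ z(u_1,v_1)\cdots z(u_n,v_n)\rangle .$$

The algebra $\mathcal W$ is graded by length, $u$-degree $\sum a_i$ and $v$-degree $\sum b_i$, with finite-dimensional pieces. We say that an infinite sum lies in a graded subspace if all its homogeneous components do. The *imbalance* of a word is $\sum(a_i-b_i)$, and a superscript $\delta$ on a subspace of $\mathcal W$ denotes its part of imbalance $\delta$. Let $\mathfrak f\subseteq\mathcal W$ be the free Lie algebra on the letters.

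We use three standard facts.

- We have $\mathcal W=U(\mathfrak f)$, and its coproduct is dual to the shuffle product. In particular, $\mathfrak f$ annihilates $f*g$ when $f$ and $g$ have positive length [Reu93, Chapter 1].
- (Poincaré–Birkhoff–Witt, PBW.) The ordered monomials in an ordered basis of a Lie algebra $\mathfrak g$ form a basis of $U(\mathfrak g)$. Consequently, if a basis of a subalgebra $\mathfrak h$ comes first, then $\mathfrak hU(\mathfrak g)$ is spanned by the ordered monomials whose first factor lies in $\mathfrak h$.
- (Milnor–Moore [MM65].) A connected graded cocommutative bialgebra over $\mathbb Q$ is the enveloping algebra of its primitive elements.

Let $\mathcal J\subseteq\mathcal W$ be the annihilator of $\mathcal R$, and let $\mathfrak j=\mathfrak f\cap\mathcal J$.

A *Lie word* is an iterated bracket $\Lambda=\sum_\sigma\lambda_\sigma X_{\sigma(1)}\cdots X_{\sigma(n)}$ that uses each of the symbols $X_1,\ldots,X_n$ once. For a function $f$ of length $n$ put
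$$f^\Lambda=\sum_\sigma\lambda_\sigma f(u_{\sigma(1)},v_{\sigma(1)},\ldots,u_{\sigma(n)},v_{\sigma(n)}).$$
For a polynomial this equals $\langle f,\Lambda(z(u_1,v_1),\ldots,z(u_n,v_n))\rangle$. So $f$ annihilates $\mathfrak f$ if and only if all $f^\Lambda$ vanish.

**Lemma 2.2.**

(a) *$\mathfrak j$ is a Lie ideal, $\mathcal J=\mathcal W\mathfrak j\mathcal W$, and $\mathcal W/\mathcal J=U(\mathfrak f/\mathfrak j)$.*

(b) *Every element of $\mathfrak f$ of length $n$ and total degree at most $n-2$ lies in $\mathfrak j$.*

(c) *For $f\in\mathcal R_n$, all derivatives of $f^\Lambda$ of order at most $n-2$ vanish at $(\mathbf 1,\mathbf 1)$.*

*Proof.* By Lemma 2.1(a), $\mathcal J$ is an ideal and a coideal. So $\mathcal W/\mathcal J$ is the enveloping algebra of its primitive elements. It is generated by the Lie subalgebra $\mathfrak f/\mathfrak j$, so by PBW that subalgebra contains all the primitive elements. This proves (a).

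A graph with $n$ vertices and at most $n-2$ edges is disconnected. Hence the elements of $\mathcal R_n$ of total degree at most $n-2$ are combinations of shuffle products of polynomials of positive length, which gives (b). For (c), apply this to the homogeneous parts of $f(u+1,v+1)\in\mathcal R_n$. ∎

**Definition 2.3.** A polynomial $q$ is *admissible of degree $k$* if it is homogeneous of degree $k$ in $u$ and of degree $k$ in $v$, and
$$\langle q,\ \mathcal J^{\delta}\mathcal W^{-\delta}+\mathcal W^{\delta}\mathcal J^{-\delta}\rangle=0\qquad\text{for all }\delta\ne0 .$$
In other words, every head or tail of $q$ whose $u$-degree and $v$-degree differ lies in $\mathcal R$.

**Proposition 2.4.** *The system $\mathsf S(N,k,c)$ has a solution if and only if there is an admissible $q$ of length $N$ and degree $k$ with $\omega(q)\in c+\mathcal L$.*

*Proof.* Associate to $\alpha$ the polynomial $p=\frac12\sum_P\alpha_P(\Phi_{A,B}+\Phi_{B,A})$. The system is solvable exactly when some $p\in\mathcal R_N$ of bidegree $(k,k)$ satisfies
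$$p_{\eta,\eta'}=0\ \text{ for ambiguous }\{\eta,\eta'\},\qquad\sum p_{\eta,\eta'}(\eta\vee\eta')=c.\tag{1}$$
Here we are free to require $p(u,v)=p(v,u)$ or not, since averaging preserves (1).

The two patterns $[A\mid A]$, where $A$ consists of $k$ copies of one loop or of one proper edge, have no ambiguous terms. Their vectors span $\mathcal L$. So it suffices to meet the second condition of (1) modulo $\mathcal L$.

Suppose that $p(u,v)=p(v,u)$ satisfies (1), and let $q$ be the part of $p$ with $\eta\succeq\eta'$ and $\eta\ne\eta'$. Then
$$c=\tfrac12\sum p_{\eta,\eta'}(\eta+\eta')+\omega(q),$$
so $\omega(q)\in c+\mathcal L$ by Lemma 2.1(d). On words with a prefix of positive imbalance, $q$ agrees with $p$. On words with a prefix of negative imbalance, it vanishes. Since $p$ annihilates $\mathcal J$, the polynomial $q$ is admissible.

Conversely, let $q$ be admissible. Work in the piece of $\mathcal W$ of length $N$ and bidegree $(k,k)$. Let $\mathcal N$ be the span of the words having a prefix of negative imbalance. We claim that $q$ annihilates $\mathcal J\cap\mathcal N$.

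Choose a homogeneous basis of $\mathfrak f$ that contains a basis of $\mathfrak j$. Order it so that the elements of negative imbalance come first. These span a subalgebra $\mathfrak f^-$. By PBW, every element of $\mathcal W$ of negative imbalance lies in $\mathfrak f^-\mathcal W$, so $\mathcal N\subseteq\mathfrak f^-\mathcal W$. By Lemma 2.2(a), $\mathcal J$ is spanned by the ordered monomials with a factor in $\mathfrak j$.

Hence every element of $\mathcal J\cap\mathcal N$ is a combination of ordered monomials $YW$ with first factor $Y\in\mathfrak f^-$, in which $Y\in\mathfrak j$ or $W\in\mathcal J$. Admissibility says that $q$ annihilates each of them, which proves the claim.

There is therefore a linear functional that vanishes on $\mathcal J$ and agrees with $q$ on $\mathcal N$. It is a polynomial $f^+\in\mathcal R_N$, and $q^+=q-f^+$ has only terms with $\eta\succeq\eta'$. Reversing signs gives $f^-\in\mathcal R_N$ such that $q^-=q-f^-$ has only terms with $\eta\preceq\eta'$.

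Now $p=q^+-q^-=f^--f^+$ lies in $\mathcal R_N$ and has no ambiguous terms. Modulo $\mathcal L$,
$$\sum p_{\eta,\eta'}(\eta\vee\eta')\equiv\tfrac12\big(\omega(q^+)+\omega(q^-)\big)\equiv\omega(q)\equiv c.\qquad∎$$

## 3 An exact identity of degree $N-3-\lfloor\log_2(N/3)\rfloor$

Say that a graph has *gap at most $d$* if all but at most $d$ of its vertices can be assigned pairwise distinct incident edges. For example, a tree has gap at most $1$, and a graph with a loop in every component has gap $0$.

For a nonempty finite set $X$, let $\mathcal P_X$ be the $\mathbb Q$-algebra of functions on $\mathbb R^X$ generated by the $m_{ab}$. Let $\mathcal I^d_X$ be the span of the products $\prod_{e\in A}m_e$ over graphs $A$ on $X$ of gap at most $d$. This is an ideal of $\mathcal P_X$, and
$$(m_{ab}-x_a)\,\mathcal I^d_{X\setminus a}\subseteq\mathcal I^d_X.$$
For a polynomial $g(s)$ with function coefficients, write $I_X(g)=\int_0^{\max_{a\in X}x_a}g(s)\,ds$.

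**Lemma 3.1.** *Let $d\in\{1,2\}$, let $A$ be a graph on $X$ of gap at most $d$, and let $\phi\in\mathcal P_X[s]$. Then*
$$I_X\Big(\phi\prod_{e\in A}(m_e-s)\Big)\in\mathcal I_X^{d-1}.$$

*Proof.* For $Y\subseteq X$ put $g_Y=\prod_{b\in X\setminus Y}(x_b-s)$. We first show, by induction on $n=|X|$, that $I_X(\phi g_Y)\in\mathcal I^{d-1}_X$ whenever $|Y|\le d$.

For $n=1$ the integral is a multiple of the only coordinate. Let $n\ge2$. By absorbing factors into $\phi$, we may assume $|Y|=d$.

For any $g$ and any $a\ne b$,
$$(x_b-x_a)I_X(g)=(m_{ab}-x_a)I_{X\setminus a}(g)-(m_{ab}-x_b)I_{X\setminus b}(g),$$
because $x_a$ is not the maximum when $m_{ab}\ne x_a$. Take $g=\phi g_Z$ with $|Z|=d+1$ and $a,b\in Z$. The left side is $I_X(\phi g_{Z\setminus b})-I_X(\phi g_{Z\setminus a})$, and the right side lies in $\mathcal I_X^{d-1}$ by induction. So the class of $I_X(\phi g_Y)$ modulo $\mathcal I^{d-1}_X$ is the same for all $Y$ of size $d$.

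*Case $d=1$.* Let $Y=\{a\}$. It suffices to take $\phi=(x_a-s)^j$. Then
$$-\frac{d}{ds}(\phi g_\emptyset)=j\,\phi g_{\{a\}}+\sum_{b\in X}\phi g_{\{b\}}.$$
Since $g_\emptyset$ vanishes at $s=\max x$, the left side integrates to $x_a^j\prod_bx_b\in\mathcal I^0_X$. Hence $(n+j)I_X(\phi g_{\{a\}})\in\mathcal I^0_X$.

*Case $d=2$.* Divide $\phi$ with remainder by $x_a-s$ for some $a\in Y$. By the previous case it suffices to take $\phi=1$. We have $2\sum_{|Y|=2}g_Y=g_\emptyset''$, and
$$I_X(g_\emptyset'')=g_\emptyset'(\max x)-g_\emptyset'(0)=-\sum_a\prod_{b\ne a}(x_b-m_{ab})+\sum_a\prod_{b\ne a}x_b .$$
To check the last equality, take $x$ with distinct coordinates. Then only the index $a$ of the maximum contributes to the first sum. The right side lies in $\mathcal I^1_X$, so $n(n-1)I_X(g_Y)\in\mathcal I^1_X$. This completes the induction.

For a general $A$, choose $Y$ with $1\le|Y|\le d$ and distinct edges $e(b)\ni b$ for $b\notin Y$. Absorb the factors of the other edges into $\phi$, and expand
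$$\prod_{b\notin Y}(m_{e(b)}-s)=\sum_{Z\subseteq X\setminus Y}\ \prod_{b\in Z}(m_{e(b)}-x_b)\prod_{b\notin Y\cup Z}(x_b-s).$$
Where the product over $Z$ is nonzero, the maximum is not attained in $Z$. So in that term we may replace $I_X$ by $I_{X\setminus Z}$. The first part of the proof, applied to $X\setminus Z$, puts the term in $\mathcal I^{d-1}_X$. ∎

Let $\mathcal F^d\subseteq\mathcal R$ be the span of the $\Phi_A$ with $A$ of gap at most $d$. Evaluate the identity of Lemma 3.1 at $x_a=u_{\sigma(a)}$, with $u$ sorted, and sum over $\sigma$. Do this once as it stands and once after multiplying by $v^{\eta(\sigma A)}$. For $d\in\{1,2\}$, $j\ge0$ and $f\in\mathcal F^d$ of positive length, we obtain
$$\int_0^{u_1}s^jf(u-s)\,ds\in\mathcal F^{d-1},\qquad\int_0^{u_1}s^jf\big((u-s)v\big)\,ds\in\mathcal R.\tag{2}$$

Call $\theta\in\mathcal F^1$ of length $n$ *tree-like* if it is homogeneous of degree $n-1$, satisfies $\theta(\mathbf 1)>0$, and has all its proper heads in $\mathcal F^0$.

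A shuffle product of $d$ tree-like polynomials lies in $\mathcal F^d$, and its proper heads lie in $\mathcal F^{d-1}$. Indeed, each proper head is a combination of shuffle products of heads of the factors, at least one of which is proper. Also, if $u_1^r$ divides every factor, then it divides the shuffle product.

**Lemma 3.2.** *For every $r\ge0$ and $n\ge2^r$ there is a tree-like polynomial of length $n$ divisible by $u_1^r$.*

*Proof.* For $r=0$ take $\Phi_A$ with $A$ a tree. Its proper heads come from graphs with a loop in every component.

For $r\ge1$, take two tree-like polynomials divisible by $u_1^{r-1}$ whose lengths add up to $n$. Let $g\in\mathcal F^2$ be their shuffle product, and put
$$\theta=\int_0^{u_1}g(u-s)\,ds.$$
This polynomial has degree $n-1$, is divisible by $u_1^r$, and satisfies $\theta(\mathbf 1)=g(\mathbf 1)/(n-1)>0$. It lies in $\mathcal F^1$ by (2).

A proper head of $\theta$ of positive length is a combination of integrals $\int_0^{u_1}s^j\tilde g(u-s)\,ds$, where $\tilde g\in\mathcal F^1$ is a proper head of $g$. These lie in $\mathcal F^0$ by (2). ∎

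**Theorem 3.3.** *If $N\ge3$, $k\ge1$ and $k\ge N-3-\log_2(N/3)$, then $\mathsf S(N,k,\mathbf e_1)$ has a solution.*

*Proof.* If $p$ satisfies (1) in degree $k$, then $\frac1Np\sum_iu_iv_i$ satisfies it modulo $\mathcal L$ in degree $k+1$. So solvability is monotone in $k$. For $N=3$, use $\operatorname{MAX}_3=\max\{m_{12},m_{13}\}$, noting that no pair of degree $1$ is ambiguous.

For $N\ge4$ it remains to treat $k=N-3-r\ge1$, where $r=\lfloor\log_2(N/3)\rfloor$.

Since $N\ge3\cdot2^r$, there are three tree-like polynomials divisible by $u_1^r$ whose lengths add up to $N$. Let $F$ be their shuffle product. It has degree $N-3$. Its proper heads of positive length lie in $\mathcal F^2$ and are divisible by $u_1^r$.

Put $h=\partial^rF\in\mathcal R_N$, which has degree $k$. Euler's identity gives $h(\mathbf 1)>0$, and we rescale so that $h(\mathbf 1)=1$. Define
$$q(u,v)=\int_0^{u_1}\frac{h(uv)-h\big((u-s)v\big)}{s}\,ds.\tag{3}$$
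This is a polynomial of bidegree $(k,k)$. We check the conditions of Proposition 2.4.

*Tails.* The coefficients of the integrand, as a polynomial in $s$, lie in $\mathcal R_N$ by Lemma 2.1(b). Integration multiplies each of them by a constant and a power of $u_1$. So all tails of $q$ of length less than $N$ lie in $\mathcal R$.

*Heads.* Let $1\le m<N$. Consider the coefficient in $q$ of a monomial $u^\beta v^{\beta'}$ in the variables of index greater than $m$, with $|\beta|\ne|\beta'|$. The term $h(uv)$ contributes nothing. The other term contributes only if $\beta\le\beta'$ coordinatewise, and it then gives a multiple of
$$\int_0^{u_1}s^{j}\,\tilde h\big((u-s)v\big)\,ds,\qquad j=|\beta'|-|\beta|-1\ge0,$$
where $\tilde h$ is a proper head of $h$. Such a head is a combination of polynomials $\partial^i\tilde F$ with $0\le i\le r$ and $\tilde F$ a proper head of $F$. Put
$$Q_i=\int_0^{u_1}s^j\,(\partial^i\tilde F)\big((u-s)v\big)\,ds.$$
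We have $Q_0\in\mathcal R$ by (2). For $i<r$ the polynomial $\partial^i\tilde F$ is divisible by its first variable, so the integrand vanishes at $s=u_1$. Therefore $DQ_i=Q_{i+1}$. By Lemma 2.1(c), all of $Q_0,\ldots,Q_r$ lie in $\mathcal R$. Thus $q$ is admissible.

*The vector $\omega(q)$.* A monomial $u^\eta$ of $h$ contributes
$$(uv)^\eta\int_0^1\Big(1-\prod_i(1-tu_1/u_i)^{\eta_i}\Big)\frac{dt}t$$
to $q$. Its contribution to $\omega(q)$ is
$$\int_0^1(1-t)^{k-1}dt\cdot\sum_i\eta_i(\mathbf e_1-\mathbf e_i)=\mathbf e_1-\eta/k.$$
Summing over the monomials and using Lemma 2.1(d) gives $\omega(q)\in\mathbf e_1+\mathcal L$. ∎

## 4 An obstruction in every smaller degree

We first show that the lengths in Lemma 3.2 cannot be reduced.

**Lemma 4.1.** *Let $d\ge1$ and $r\ge0$. Suppose that $F\in\mathcal R_n$ is a nonzero polynomial in $u$ alone, homogeneous of degree $n-d$ and divisible by $u_1^r$. Then $n\ge d\cdot2^r$.*

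*Proof.* We use induction on $r$, for all $n$ and $d$ at once. The case $r=0$ is clear, so let $r\ge1$.

Let $\mathfrak g$ be the part of $\mathfrak f/\mathfrak j$ of $v$-degree zero. By Lemma 2.2(a), the homogeneous elements of $\mathcal R$ in $u$ alone are the homogeneous linear functionals on $U(\mathfrak g)$. Let $\mathfrak h\subseteq\mathfrak g$ be the subalgebra generated by $z_{0,0},\ldots,z_{r-1,0}$. Such a functional is divisible by $u_1^r$ exactly when it annihilates
$$\sum_{a<r}z_{a,0}\,U(\mathfrak g)=\mathfrak hU(\mathfrak g).$$

Choose an ordered homogeneous basis of $\mathfrak g$ that begins with a basis of $\mathfrak h$. Then $F$ is nonzero on some ordered monomial with no factor in $\mathfrak h$. For each factor, length minus degree is at most $1$, by Lemma 2.2(b). These differences add up to $d$, so at least $d$ factors have difference exactly $1$.

Let $Y$ be one of these factors, of length $m$. The coordinate functional of $Y$ in the PBW basis annihilates $\mathfrak hU(\mathfrak g)$. It is therefore a nonzero polynomial $\theta\in\mathcal R_m$ of degree $m-1$, divisible by $u_1^r$.

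A polynomial that vanishes on $u_1=0$ and is invariant under $u\mapsto u+t$ is zero. Hence $\partial\theta\ne0$. The polynomial $\partial\theta\in\mathcal R_m$ has degree $m-2$ and is divisible by $u_1^{r-1}$. By induction, $m\ge2\cdot2^{r-1}$. Adding the lengths of the $d$ factors gives the result. ∎

For $c\in\mathbb Q^N$ put
$$\tau(c)=\sum_{i=1}^N(-1)^{i-1}\binom{N-1}{i-1}c_i.$$
This vanishes exactly when $c_i$ is a polynomial in $i$ of degree less than $N-1$. In particular $\tau(\mathcal L)=0$ for $N\ge3$, while $\tau(\mathbf e_1)=1$.

**Theorem 4.2.** *Let $q$ be admissible of length $N\ge3$ and degree $k$, with $\tau(\omega(q))\ne0$. Then $k\ge N-3-\log_2(N/3)$.*

*Proof.* We have $k\ge1$, since $\omega(q)\ne0$. We may assume that $r=N-3-k\ge1$. By Lemma 4.1, it suffices to construct a nonzero $F\in\mathcal R_N$ in $u$ alone, of degree $N-3$ and divisible by $u_1^r$.

*Step 1: an ideal annihilated by $q$.* Put
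$$\mathfrak k=\sum_{\delta\ne0}\big(\mathfrak j^\delta+[\mathfrak f^\delta,\mathfrak j^{-\delta}]\big).$$
The polynomial $q$ annihilates the first summands because it has imbalance zero, and the second because it is admissible.

For $\delta\ne0$ we have $[\mathfrak f^\delta,\mathfrak j]\subseteq\mathfrak k$ by definition. The Jacobi identity gives $[\mathfrak f^0,\mathfrak k]\subseteq\mathfrak k$. Since $\mathfrak k\subseteq\mathfrak j$, it follows that $\mathfrak k$ is an ideal of $\mathfrak f$.

Let $\mathfrak u$ be the Lie ideal generated by the letters $z_{a,b}$ with $a\ne b$. The centralizer of $\mathfrak j/\mathfrak k$ in $\mathfrak f/\mathfrak k$ is an ideal containing these letters. Hence
$$[\mathfrak u,\mathfrak j]\subseteq\mathfrak k.\tag{4}$$

Let $E$ be the derivation of $\mathcal W$ that multiplies each word by its imbalance. Then $Ez(u_i,v_i)=E_iz(u_i,v_i)$, and all coefficients of this series lie in $\mathfrak u$.

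*Step 2: for every Lie word $\Lambda$ and all $i,j$, the derivatives of $E_iE_jq^\Lambda$ of order at most $N-5$ vanish at $(\mathbf 1,\mathbf 1)$.*

Since $\sum_jE_jq^\Lambda=0$, we may assume $i\ne j$. Take the innermost bracket of $\Lambda$ that contains both $X_i$ and $X_j$, and distribute the outer brackets over it by the Jacobi identity. This writes $\Lambda$ as a combination of words $[\Lambda',\Lambda'']$ with $X_i$ in $\Lambda'$ and $X_j$ in $\Lambda''$. So assume that $\Lambda$ has this form, with lengths $n'+n''=N$.

The derivative in question equals $\langle q,[Y',Y'']\rangle$. Here $Y'$ is obtained by substituting the series $z(u_l,v_l)$ into $\Lambda'$, applying $E_i$ and some partial derivatives, and evaluating at $(\mathbf 1,\mathbf 1)$. The element $Y''$ arises in the same way from $\Lambda''$ and $E_j$. Both lie in $\mathfrak u$.

The orders of the two differential operators add up to at most $N-3$. So the first has order at most $n'-2$, or the second has order at most $n''-2$. By Lemma 2.2(c), one of $Y',Y''$ lies in $\mathfrak j$. The derivative vanishes by (4).

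*Step 3: a polynomial $h\in\mathcal R_N$.* Define
$$h(u)=\big\langle q,\ [\ldots[[Ez(u_1,1),z(u_2,1)],z(u_3,1)],\ldots,z(u_N,1)]\big\rangle .$$
It is homogeneous of degree $k$. Expanding the bracket gives $h(\mathbf 1)=\tau(\omega(q))\ne0$.

For every Lie word $\Lambda$ and all elements $X_i,Y_i$ of a Lie algebra,
$$\sum_\sigma\lambda_\sigma[\ldots[Y_{\sigma(1)},X_{\sigma(2)}],\ldots,X_{\sigma(n)}]=\sum_i\Lambda(X_1,\ldots,X_{i-1},Y_i,X_{i+1},\ldots,X_n).\tag{5}$$
Indeed, both sides send $X_i$ to $Y_i$, and both satisfy the recursion $\Delta[\Lambda',\Lambda'']=[\Delta\Lambda',\Lambda'']-[\Delta\Lambda'',\Lambda']$. For the left side this holds because bracketing on the right is a right action of the enveloping algebra.

Let $\iota$ be the algebra homomorphism with $\iota(z_{a,0})=\sum_bz_{a,b}$, defined on the part of $\mathcal W$ of $v$-degree zero. It is dual to setting $v=\mathbf 1$. By Lemma 2.1(b), it sends elements of $\mathfrak j$ into $\mathfrak j$.

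For a word $w_1\cdots w_n$ of $v$-degree zero put
$$\Theta(w_1\cdots w_n)=[\ldots[E\iota w_1,\iota w_2],\ldots,\iota w_n]\in\mathfrak u,$$
so that $\langle h,W\rangle=\langle q,\Theta W\rangle$.

To prove $h\in\mathcal R_N$, we must show that $h$ annihilates $WYW'$, where $W,W'$ are words, $Y\in\mathfrak j$, and all three have $v$-degree zero. There are two cases.

- If $W$ is nonempty, then $\Theta(WY)=[\Theta W,\iota Y]\in\mathfrak k$ by (4).
- If $W$ is empty, then $\Theta Y=E\iota Y$ by (5). All components of this element lie in $\mathfrak j$ and have nonzero imbalance, so it lies in $\mathfrak k$.

As $\mathfrak k$ is an ideal, $\Theta(WYW')\in\mathfrak k$ in both cases. Hence $h\in\mathcal R_N$.

*Step 4: a logarithm appears.* Fix a Lie word $\Lambda$. Write $u=e^\xi$ with $\xi$ near $0$, and put $\phi(t)=q^\Lambda(e^{(1-t)\xi},e^{t\xi})$. By Step 2,
$$\phi''(t)=\sum_{i,j}\xi_i\xi_j\,(E_iE_jq^\Lambda)(e^{(1-t)\xi},e^{t\xi})=O(|\xi|^{N-2})$$
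uniformly for $t\in[0,1]$. By (5) with $X_i=z(u_i,1)$ and $Y_i=\xi_iEX_i$,
$$-\phi'(0)=\sum_i\xi_i(E_iq^\Lambda)(u,\mathbf 1)=(h\log u_1)^\Lambda .$$
Taylor's formula now gives
$$q^\Lambda(u,\mathbf 1)-q^\Lambda(\mathbf 1,u)=(h\log u_1)^\Lambda+O(|u-\mathbf 1|^{N-2}).\tag{6}$$

Put $u=\mathbf 1+y$. The difference $h(\mathbf 1+y)-h(y-s)$ is divisible by $1+s$, and the quotient has degree at most $k-1$ in $(y,s)$. Therefore
$$h(u)\log u_1=\int_0^{y_1}\frac{h(\mathbf 1+y)}{1+s}\,ds=(\text{a polynomial of degree at most }k)+\int_0^{y_1}\frac{h(y-s)}{1+s}\,ds.$$
The homogeneous part of this series of degree $k+r=N-3$ is $(-1)^{r-1}F(y)$, where
$$F(y)=\int_0^{y_1}s^{r-1}h(y-s)\,ds.$$
The left side of (6) has degree at most $k<N-3$ in $y$. So $F^\Lambda=0$ for every $\Lambda$. That is, $F(u)$ annihilates $\mathfrak f$.

*Step 5: $F$ has the required properties.* The polynomial $F(u)$ is homogeneous of degree $N-3$ and divisible by $u_1^r$. It is nonzero, because
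$$F(\mathbf 1)=h(\mathbf 1)\int_0^1s^{r-1}(1-s)^k\,ds\ne0.$$

It remains to show that $F$ annihilates the elements $WYW'$ of Step 3. The coefficients of $h(u-s)$ lie in $\mathcal R_N$, so all tails of $F$ of length less than $N$ lie in $\mathcal R$. This settles the case of nonempty $W$.

Finally, $Yw_1\cdots w_l$ differs from the Lie element $[\ldots[Y,w_1],\ldots,w_l]$ by terms with nonempty $W$. By Step 4, $F$ annihilates that Lie element. Hence $F\in\mathcal R_N$, and Lemma 4.1 gives $N\ge3\cdot2^r$. ∎

Theorem 1.3 follows from Proposition 2.4 and Theorems 3.3 and 4.2.

## 5 The exact range of the linear system

*Proof of Theorem 1.4.* We may assume $c\notin\mathcal L$. Let $n-1$ be the least degree of a polynomial that interpolates $i\mapsto c_i$, so that $3\le n\le N$. We must show that the system is solvable if and only if $n\le n_k$. The function $n-3-\log_2(n/3)$ is increasing for $n\ge3$, so this condition says that $k\ge n-3-\log_2(n/3)$.

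Suppose $n\le n_k$. For $3\le m\le n$, Theorem 3.3 gives a polynomial $p$ of length $m$ that satisfies (1) with right-hand side $\mathbf e_1$. Take its shuffle product with the constant $1$ of length $N-m$. The result has no ambiguous terms, and its right-hand side has entries $\binom{N-i}{m-1}$. Together with $\mathcal L$, these vectors span all polynomial sequences of degree less than $n$.

Conversely, let $q$ be admissible of degree $k$ with $\omega(q)\in c+\mathcal L$. The first $n$ entries of $\omega(q)$ form a vector on which $\tau$, taken in dimension $n$, is nonzero. This vector is the sum of $\omega(\tilde q)$ over the heads $\tilde q$ of length $n$, one for each monomial in the remaining variables.

A head whose $u$-degree and $v$-degree differ lies in $\mathcal R$, so it contributes a vector in $\mathcal L$. Every other head is admissible of degree at most $k$, directly from Definition 2.3. One of the latter must therefore satisfy $\tau(\omega(\tilde q))\ne0$, and Theorem 4.2 gives $n\le n_k$.

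For the $i$-th order statistic we have $c=\mathbf e_i$ and $\tau(\mathbf e_i)\ne0$, so $n=N$. ∎

## 6 Conclusion

The Wang–Basu system certifies $\operatorname{MAX}_N$ for every $N$, and for $N\ge4$ it first does so in degree $N-3-\lfloor\log_2(N/3)\rfloor$. Up to $N=7$ this is also the least degree of any atom identity. The degree $4$ that Wang and Basu use at $N=8$ is forced by their equations. For $N=9$ and $N=10$, their method needs degrees $5$ and $6$, so further computation in degree $4$ could not have succeeded.

The lower bound concerns identities in which every ambiguous term cancels separately. It places no restriction on identities in which terms with proportional differences cancel against each other, nor on two-hidden-layer networks in general.

## References

[ABMM18] R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

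[BBH+26] E. Bakaev, F. Brunck, C. Hertrich, J. Stade and A. Yehudayoff. Better neural network expressivity: subdividing the simplex. *STOC*, 2026.

[BHR+26] F. Brunck, C. Hertrich, K. Rueß, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[Che26] P. Cheng. Integral multipliers and arithmetic obstructions for two-hidden-layer ReLU maxima. arXiv:2611.27018, 2026.

[HBDS23] C. Hertrich, A. Basu, M. Di Summa and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *SIAM Journal on Discrete Mathematics* 37, 2023.

[MM65] J. W. Milnor and J. C. Moore. On the structure of Hopf algebras. *Annals of Mathematics* 81, 211–264, 1965.

[RAB+26] K. Rueß, G. Averkov, F. Brunck, M. Grillo, C. Hertrich, G. Loho, J. Stade, M. Stargalla, M. Sun and M. Winter. Shallower ReLU network representations via exact linear algebra. arXiv:2607.21651, 2026.

[Reu93] C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.

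[WB26] Z. Wang and A. Basu. Representing MAX functions using two-hidden-layer ReLU networks. arXiv:2608.25221, 2026.

[WS05] S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory* 51, 4425–4431, 2005.

[Zim26] J. P. Zimmermann. Two hidden layers suffice: the Caterpillar Net. arXiv:2610.26795, 2026.
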